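# Nearly tight bounds on the deterministic oracle complexity of equality constrained strongly convex problems with prescribed singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the minimization of a smooth strongly convex function with condition number $\kappa\ge2$ subject to $Ex=q$, where $E$ is accessed through matrix-vector products. For an accuracy $\epsilon\le10^{-3}$, let $N=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$. Deal the squared nonzero singular values of $E$ cyclically into $N$ groups. Let $D_N(E)$ be the sum, over the groups, of the least degree of a polynomial that equals one at the origin and has modulus at most $1/2$ on the group. We give a primal-dual method that, in exact arithmetic, reaches accuracy $\epsilon$ with $O(N)$ gradient evaluations and $O((N+D_N(E))\log(N\bar\kappa))$ products. Its only prior information about $E$ is an upper bound $\bar\kappa$ on the condition number. Conversely, if the rank and the nullity of $E$ are at least $N$, every deterministic method needs $D_N(E)/10$ oracle calls on some problem whose constraint matrix has the size and singular values of $E$. In this regime, the complexity is thus determined for every spectrum up to one logarithmic factor. It can be polynomially smaller than the optimal bound in terms of condition numbers.

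**Index Terms**—Convex optimization, Krylov subspace recycling, lower complexity bounds, primal-dual methods.

## I. INTRODUCTION

This paper concerns the cost of solving

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ Ex-q=0 \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and strongly convex with condition number $\kappa$, and $E\in\mathbb R^{d\times n}$ may have any rank. Primal-dual methods seek a saddle point of the Lagrangian

$$\mathcal L(x;y)=f(x)+y^T(Ex-q) \tag{2}$$

using gradients of $f$ and products with $E$ and $E^T$. We ask which property of $E$ determines how many products are needed.

The usual answer is the ratio $\kappa_E$ of the largest to the smallest nonzero singular value. For the primal-dual gradient flow [1], the rate estimate in [2] deteriorates with $\kappa_E$. Ozaslan and Jovanović [3] showed that this dependence is spurious: with a sufficiently fast dual time scale, their guaranteed rate does not involve $\kappa_E$. They also drew attention to lower complexity bounds for primal-dual methods and to the gap between continuous and discrete time.

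In discrete time, the method of [4] reaches accuracy $\epsilon$ with $O(N)$ gradients and $O(N\kappa_E)$ products, where $N=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$. A construction from [5] shows that both orders are optimal for the worst matrix with condition number $\kappa_E$. Later work covers general bilinear saddle problems [6], single-loop acceleration [7], [8], and synthesis by interpolation [9]. All of these bounds describe $E$ by its extreme singular values. They leave open whether the factor $\kappa_E$ has to be paid for a given spectrum.

For one linear system, the corresponding question is settled. Krylov methods are essentially optimal on orthogonally invariant classes [10], and their worst case is given by polynomial approximation on the spectrum [11]. Problem (1), however, behaves like a sequence of $N$ linear systems in which each right-hand side depends on earlier solutions. Block and recycling methods [12]–[14] exploit the fact that such systems can share work. We are not aware of a result that determines how much work can be shared for a general spectrum.

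We answer this question with an explicit quantity $D_N(E)$. In exact arithmetic, a single deterministic method solves (1) with $O(N)$ gradients and, up to a logarithmic factor, $N+D_N(E)$ products. If $\kappa\ge2$, $\epsilon\le10^{-3}$, and the rank and nullity of $E$ are at least $N$, no deterministic method can guarantee fewer than $D_N(E)/10$ oracle calls, even when it knows all singular values. For example, if the singular values are $\sqrt1,\sqrt2,\dots,\sqrt r$, then $D_N(E)$ has order $\sqrt N\kappa_E$, and the dependence on $\kappa$ drops from $\kappa^{1/2}$ to $\kappa^{1/4}$ up to the logarithm.

Section II describes the oracle model. Section III states the results and the method, and Section IV contains the proofs. Section V evaluates $D_N(E)$ for several spectra, and Section VI lists open questions.

*Notation:* We write $\mathcal R(\cdot)$ for the range of a matrix and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

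## II. BACKGROUND

Let $E$ have rank $r\ge1$. We list its nonzero singular values in increasing order, $\sigma_1\le\dots\le\sigma_r$, and set $\lambda_i=\sigma_i^2$ and $\kappa_E=\sigma_r/\sigma_1$. Let $A$ be the restriction of $EE^T$ to $\mathcal R(E)$, and let $\|y\|_A=\|E^Ty\|$.

Suppose that $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $q\in\mathcal R(E)$. Then (1) has a unique solution $x^*$, and a unique $y^*\in\mathcal R(E)$ satisfies $\nabla f(x^*)=-E^Ty^*$. The projection onto the feasible set is

$$\operatorname{proj}(w)=w-E^TA^{-1}(Ew-q). \tag{3}$$

A *deterministic method* knows $m$, $L$, and $q$. It obtains further information through *oracle calls*: gradient evaluations $x\mapsto(f(x),\nabla f(x))$, and products $x\mapsto Ex$ and $y\mapsto E^Ty$. Each query, and the output $\hat x$, is an arbitrary function of the earlier answers. Only oracle calls are counted, and arithmetic is exact. The output is *$\epsilon$-accurate* if

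$$\|\hat x-x^*\|\le\epsilon R,\qquad R:=\|x^*\|+\|E^Ty^*\|/L .$$

For a finite set $S\subset(0,\infty)$, define

$$\nu(S):=\min\{\deg P:\ P(0)=1,\ |P|\le1/2\text{ on }S\}$$

where $P$ ranges over real polynomials. The function $\nu$ is monotone under inclusion, $\nu(\emptyset)=0$, and $1\le\nu(S)\le|S|$ otherwise.

We use two standard facts. First, for $0<s_0\le s_1$ and $l\ge1$, a scaled Chebyshev polynomial $P$ of degree $l$ satisfies $P(0)=1$ and

$$\max_{[s_0,s_1]}|P|\le2\rho^l,\qquad\rho=\frac{\sqrt{s_1}-\sqrt{s_0}}{\sqrt{s_1}+\sqrt{s_0}}\le e^{-2\sqrt{s_0/s_1}}. \tag{4}$$

Second, for nodes $0<t_1<\dots<t_p$ and $\deg P<p$, Lagrange interpolation gives

$$P(0)=\sum_{i=1}^p\ell_iP(t_i),\qquad\ell_i=\prod_{k\ne i}(1-t_i/t_k)^{-1}. \tag{5}$$

We call a set of nodes *spread* if all of its weights satisfy $|\ell_i|\le2$.

## III. MAIN RESULTS

*Assumption 1:* The vector $q$ lies in $\mathcal R(E)$, the function $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, $\kappa:=L/m\ge2$, and $0<\epsilon\le10^{-3}$.

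Let $N=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$, so that $N\ge10$. Define

$$\Lambda_j:=\{\lambda_i:\ i\equiv j\ (\mathrm{mod}\ N)\},\qquad D_N(E):=\sum_{j=1}^N\nu(\Lambda_j). \tag{6}$$

### A. Upper and lower bounds

*Theorem 1:* Let Assumption 1 hold and let $\bar\kappa\ge\kappa_E$. Given $m$, $L$, $q$, $\epsilon$, and $\bar\kappa$, the method of Section III-B returns an $\epsilon$-accurate point. It uses at most $CN$ gradient evaluations and at most

$$C\,\big(N+D_N(E)\big)\log(N\bar\kappa)$$

products.

*Theorem 2:* Let $m$, $L$, and $\epsilon$ be as in Assumption 1, and let $E_0\in\mathbb R^{d\times n}$ have rank $r$ with $\min(r,n-r)\ge N$. Consider problems (1) with $E=UE_0V^T$, where $U$ and $V$ are orthogonal. Suppose that a deterministic method, which may depend on $E_0$, uses at most $n/3$ gradient evaluations and fewer than $D_N(E_0)/10$ products on each such problem. Then its output fails to be $\epsilon$-accurate on one of them, with $q=0$ and a quadratic $f$ satisfying Assumption 1.

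If $r\ge N$, then $N\le D_N(E_0)\le n$. In particular, a method that makes fewer than $D_N(E_0)/10$ calls in total meets both budgets in Theorem 2. This gives the following characterization.

*Corollary 1:* Under the hypotheses of Theorem 2 on $m$, $L$, $\epsilon$, and $E_0$, let $\mathcal Q$ be the least number of oracle calls with which a deterministic method guarantees $\epsilon$-accuracy on all problems that satisfy Assumption 1 and have $E=UE_0V^T$. Then

$$\tfrac1{10}D_N(E_0)\ \le\ \mathcal Q\ \le\ C\,D_N(E_0)\log(N\kappa_{E_0}).$$

We always have $D_N(E)\le\min(r,N\lceil\kappa_E\rceil)$. The second term is the cost of Chebyshev acceleration [4]. Section V shows that it is attained, up to a constant, by certain spectra with multiplicities at least $N$. On these, the method of [4] is better than ours by the logarithmic factor. For other spectra, $D_N(E)$ is polynomially smaller than both terms. Our method stores every vector that it multiplies, so the results concern oracle calls and not memory or arithmetic cost.

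### B. The method

Set

$$K=\lceil100\sqrt\kappa\rceil,\quad T=K\lceil\log(1/\epsilon)\rceil,\quad\eta=K^{-3},\quad\tau=\frac{\eta}{\bar\kappa^2\sqrt T}.$$

*Outer iteration.* The method starts from $(0,0)$ and runs $\lceil\log(1/\epsilon)\rceil$ epochs of an accelerated projected gradient scheme [15], [16]. An epoch that starts from $(x_0,y)$ sets $z_0=x_0$ and computes, for $k=1,\dots,K$,

$$\begin{aligned}
w_k&=z_{k-1}-\nabla_x\mathcal L(z_{k-1};y)/L, &\Delta_k&=\mathrm{Solve}(Ew_k-q),\\
x_k&=w_k-E^T\Delta_k, &z_k&=x_k+\tfrac{k-1}{k+2}(x_k-x_{k-1}).
\end{aligned} \tag{7}$$

It returns $(x_K,\,y+L\Delta_K)$. The routine Solve is called $T$ times in total.

*The routine Solve.* It maintains subspaces $\mathcal U\subset\mathcal V\subset\mathcal R(E)$, which are initially $\{0\}$ and persist across all calls. Given $b\in\mathcal R(E)$, let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$. If $\Pi b=0$, both subspaces remain unchanged. Otherwise, run the Lanczos process for $\Pi A\Pi$ from $v_1=\Pi b/\|\Pi b\|$:

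$$\Pi Av_i=\beta_{i-1}v_{i-1}+\alpha_iv_i+\beta_iv_{i+1},\qquad\beta_0=0,\quad\beta_i\ge0. \tag{8}$$

The vectors $v_i$ are orthonormal, and each step costs two products. Let $J_k$ be the principal block of the tridiagonal Lanczos matrix with indices $k+1,\dots,2k$, and let

$$\tau_k:=\beta_{k+1}\cdots\beta_{2k}/\det J_k .$$

Stop at the first step $i$ at which one of the following holds:

- (S1) $\beta_i=0$. Set $\mathcal K=\operatorname{span}(v_1,\dots,v_i)$.
- (S2) $\beta_i>0$, $i=2k$ with $k\in\{1,2,4,\dots\}$, and $\tau_k\le\tau$. Set $\mathcal K=\operatorname{span}(v_1,\dots,v_k)$.

Add $\mathcal K$ to $\mathcal U$, and add $v_1,\dots,v_i$ to $\mathcal V$. In every case, return

$$\Delta=\operatorname*{argmin}_{v\in\mathcal V}\ \tfrac12\|E^Tv\|^2-b^Tv .$$

Since $E^T$ is known on $\mathcal V$, computing $\Delta$ and $E^T\Delta$ requires no further products. The same holds for $E^Ty$ in (7).

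Under (S2), only the first half of the Lanczos vectors is removed from later calls. The second half certifies that every right-hand side in the span of the first half can be solved accurately.

## IV. PROOFS OF MAIN THEOREMS

Sections IV-A and IV-B establish accuracy. Section IV-C shows that each expensive call leaves behind many Ritz values, and that the Ritz values of all calls together cannot be much denser than the spectrum of $A$. Section IV-D turns this into a lower bound on every $\nu(\Lambda_j)$. For a single linear system, constraining Ritz values by the eigenvalue density is the idea behind the asymptotic theory in [17]. Section IV-E proves Theorem 2.

We write $\mathcal K_j$ for the space added to $\mathcal U$ in call $j$, $\mathcal U_j$ for the resulting space, and $\Pi_j$ for the projector onto $\mathcal U_j^\perp$. The spaces $\mathcal K_j$ are mutually orthogonal. Every principal block of a Lanczos matrix is a compression of $A$. Its eigenvalues therefore lie in $[\lambda_1,\lambda_r]$, and $\beta_i\le\lambda_r$.

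### A. Accuracy of the linear solves

*Lemma 1:* Each of the $T$ calls returns $\Delta$ with $\|\Delta-A^{-1}b\|_A\le\eta\|A^{-1}b\|_A$.

*Proof:* Define

$$\mathcal Z_j=\{z\in\mathcal R(E)\cap\mathcal U_{j-1}^\perp:\ \Pi_{j-1}Az\in\mathcal K_j\}.$$

Then $\dim\mathcal Z_j=\dim\mathcal K_j$ and $A\mathcal Z_j\subset\mathcal U_j$. Since $\mathcal Z_l\perp\mathcal U_j$ for $l>j$, the spaces $\mathcal Z_j$ are mutually $A$-orthogonal. Counting dimensions gives

$$A^{-1}\mathcal U_j=\mathcal Z_1\oplus\dots\oplus\mathcal Z_j. \tag{9}$$

We claim that, after call $j$, every $z\in\mathcal Z_j$ has an approximation $\tilde z\in\mathcal V$ with

$$\|z-\tilde z\|_A\le\kappa_E^2\tau\|z\|_A. \tag{10}$$

Under (S1), $\mathcal K_j$ is invariant under $\Pi_{j-1}A\Pi_{j-1}$, so $\mathcal Z_j=\mathcal K_j\subset\mathcal V$.

Under (S2), continue (8) until it terminates, for the purpose of the analysis only. The resulting Krylov space is invariant, so it contains $z$. Write $z=\sum_i\zeta_iv_i$. Let $\zeta'$ and $J'$ be the parts of $\zeta$ and of the Lanczos matrix with indices greater than $k$. The condition $\Pi_{j-1}Az\in\mathcal K_j$ reads

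$$J'\zeta'=-\beta_k\zeta_ke_1 .$$

Obtain $\tilde z\in\mathcal V$ by replacing $\zeta'$ with the vector $\tilde\zeta'$ that equals $-\beta_k\zeta_kJ_k^{-1}e_1$ padded with zeros. The corner entry of $J_k^{-1}$ has modulus $\beta_{k+1}\cdots\beta_{2k-1}/\det J_k$. Hence $\|J'(\zeta'-\tilde\zeta')\|=\beta_k|\zeta_k|\tau_k$, and

$$\|z-\tilde z\|_A^2\le\frac{\beta_k^2\zeta_k^2\tau_k^2}{\lambda_1}\le\frac{\lambda_r^2\tau^2}{\lambda_1^2}\|z\|_A^2 .$$

This proves (10).

The right-hand side $b$ of call $j$ lies in $\mathcal U_j$. Decompose $A^{-1}b$ according to (9), apply (10) to each term, and use the Cauchy–Schwarz inequality. The $A$-distance from $A^{-1}b$ to $\mathcal V$ is then at most $\kappa_E^2\tau\sqrt T\|A^{-1}b\|_A\le\eta\|A^{-1}b\|_A$. The vector $\Delta$ attains this distance. ∎

### B. Convergence of the outer iteration

Let $G(z)=z-\nabla f(z)/L$. This map is nonexpansive, and $x^*=G(x^*)-E^Ty^*/L$.

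We use the following case of [16, Proposition 2]. If $\bar z_0=\bar x_0$ and

$$\bar x_k=\operatorname{proj}\big(G(\bar z_{k-1})+\delta_k\big),\qquad\bar z_k=\bar x_k+\tfrac{k-1}{k+2}(\bar x_k-\bar x_{k-1}), \tag{11}$$

then, for $k\ge1$,

$$f(\bar x_k)-f(x^*)\le\frac{2L}{(k+1)^2}\Big(\|\bar x_0-x^*\|+2\sum_{i=1}^ki\|\delta_i\|\Big)^2. \tag{12}$$

*Lemma 2:* Each epoch divides $\|x-x^*\|+\|E^T(y-y^*)\|/L$ by at least $e$.

*Proof:* Let $R_0$ be the value of this quantity at the start of the epoch. Set $\bar x_0=x_0$ and $\bar x_k=\operatorname{proj}(w_k)=\operatorname{proj}(G(z_{k-1}))$. Then (11) holds with $\|\delta_k\|\le\|z_{k-1}-\bar z_{k-1}\|$. By (3) and Lemma 1,

$$\|x_k-\bar x_k\|\le\eta\|w_k-x^*\|\le\eta\big(\|z_{k-1}-x^*\|+R_0\big). \tag{13}$$

We show by induction that, for $0\le k\le K$,

$$\|x_k-x^*\|\le\frac{5\sqrt\kappa R_0}{k+1},\qquad\|x_k-\bar x_k\|\le16\eta\sqrt\kappa R_0. \tag{14}$$

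This is clear for $k=0$. Suppose that it holds for all indices below $k$. Then $\|z_{k-1}-x^*\|\le15\sqrt\kappa R_0$, and (13) gives the second bound. Moreover, $\|\delta_i\|\le48\eta\sqrt\kappa R_0$ for $i\le k$, so

$$2\sum_{i\le k}i\|\delta_i\|\le96K^2\eta\sqrt\kappa R_0\le R_0 .$$

Strong convexity on the feasible set and (12) yield $\|\bar x_k-x^*\|\le4\sqrt\kappa R_0/(k+1)$. Since $16\eta\le1/(K+1)$, the first bound follows.

The new multiplier $y^+$ satisfies $x_K=G(z_{K-1})-E^Ty^+/L$. Thus, the new value of the quantity is at most

$$2\|x_K-x^*\|+\|z_{K-1}-x^*\|\le\frac{25\sqrt\kappa R_0}{K-1}\le\frac{R_0}e .\qquad∎$$

Consequently, the output is $\epsilon$-accurate. The number of gradient evaluations is $T$, and $N\le T\le202N$.

### C. Ritz values of expensive calls

Let $H:=\log(\bar\kappa^2/\tau)$. Then

$$\max\{1,\log(\lambda_r/\lambda_1)\}\le H\le C\log(N\bar\kappa).$$

For $s,t>0$, let $\phi_s(t):=\log|1-s/t|$, with $\phi_s(s)=-\infty$. This function decreases on $(0,s)$, increases on $(s,\infty)$, and is positive exactly when $t<s/2$.

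*Lemma 3:* There are sets $\Theta_1,\dots,\Theta_T\subset[\lambda_1,\lambda_r]$ such that the following statements hold, where $\Theta$ is their union counted with multiplicity.

- (i) Call $j$ takes at most $2+4|\Theta_j|$ Lanczos steps.
- (ii) For each $s>0$, one can delete at most one point from each $\Theta_j$ so that the remaining points of $\Theta$ satisfy $\sum\phi_s(\theta)\ge-TH$.
- (iii) Every compact interval that contains at least $4T$ points of $\Theta$ meets each of $\Lambda_1,\dots,\Lambda_N$.

*Proof:* If call $j$ takes at most two steps, let $\Theta_j=\emptyset$. If it takes $i>2$ steps, let $k$ be the largest power of two with $2k<i$. Then $i\le4k$, $\tau_k>\tau$, and $v_1,\dots,v_{2k}\in\mathcal K_j$. Let $\Theta_j$ be the spectrum of $J_k$. The off-diagonal entries of $J_k$ are nonzero, so its eigenvalues are simple and $|\Theta_j|=k$. This proves (i).

For (ii), let $\theta^*$ be a point of $\Theta_j$ nearest to $s$. If $s\notin\Theta_j$, the corner entry of $(J_k-sI)^{-1}$ has modulus at most $1/|s-\theta^*|$. Therefore,

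$$\prod_{\theta\in\Theta_j\setminus\{\theta^*\}}|\theta-s|\ \ge\ \beta_{k+1}\cdots\beta_{2k-1}.$$

By continuity, this also holds for $s\in\Theta_j$. Dividing by $\det J_k/\theta^*$ gives

$$\prod_{\theta\in\Theta_j\setminus\{\theta^*\}}|1-s/\theta|\ \ge\ \frac{\tau_k\theta^*}{\beta_{2k}}\ \ge\ \frac{\tau}{\kappa_E^2}\ \ge\ e^{-H}.$$

Taking logarithms and summing over $j$ proves (ii).

For (iii), let $\mathcal S$ be the span of the vectors $v_{k+1},\dots,v_{2k}$ from all calls with $\Theta_j\ne\emptyset$. These vectors are orthonormal. Let $B$ be the symmetric operator on $\mathcal S$ given by the direct sum of the blocks $J_k$. Its spectrum is $\Theta$.

If $v$ is one of these vectors from call $j$, then (8) shows that

$$Av-Bv\in(I-\Pi_{j-1})Av+\operatorname{span}(v_k,v_{2k+1}).$$

Let $u$ be a Lanczos basis vector of $\mathcal K_l$, $l<j$, other than the last one. Then $Au\in\mathcal U_l$, so $u^TAv=0$. Hence $(I-\Pi_{j-1})Av$ lies in the span of the last basis vectors of the spaces $\mathcal K_l$. It follows that $A-B$, as a map on $\mathcal S$, has rank at most $3T$.

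Now let $[s-h,s+h]$ contain at least $4T$ eigenvalues of $B$. The corresponding spectral subspace contains a subspace of dimension $T$ on which $Az=Bz$, and hence $\|(A-sI)z\|\le h\|z\|$. The Courant–Fischer theorem, applied to $(A-sI)^2$, shows that the interval contains at least $T\ge N$ eigenvalues of $A$, counted with multiplicity. Their indices are consecutive, so they include every residue modulo $N$. ∎

### D. From Ritz values to polynomial degrees

We select nodes from $\Lambda_j$ near equally spaced quantiles of $\Theta$. The quantiles are taken with a slowly decreasing weight, which keeps the gaps between eigenvalues out of the estimate.

*Lemma 4:* Each $\Lambda_j$ contains a spread set with $p$ points, where $|\Theta|\le32eTH(p+1)$.

*Proof:* Let $\mu$ be the measure that gives each point $\theta$ of $\Theta$ the mass

$$\frac{(\lambda_1/\theta)^{1/H}}{32TH}\in\Big[\frac1{32eTH},\frac1{32TH}\Big].$$

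Let $\|\mu\|$ be its total mass, $p=\lfloor\|\mu\|\rfloor$, and $\xi=1/(8H)$. The stated bound on $|\Theta|$ holds, and we may assume that $p\ge1$. Any $T$ points of $\Theta$ have total mass at most $\xi/4$. In particular, every atom of $\mu$ has mass at most $\xi/4$. By Lemma 3(iii), every compact interval of mass at least $\xi$ meets $\Lambda_j$.

Let $Q:[0,\|\mu\|]\to[\lambda_1,\lambda_r]$ be a nondecreasing map that carries Lebesgue measure to $\mu$. For $k=1,\dots,p$, choose

$$t_k\in\Lambda_j\cap[Q(k-1),Q(k-1+\xi)].$$

Then

$$\mu([\lambda_1,t_k))\le k-1+\xi,\qquad\mu([t_k,t_l])\ge l-k-\xi\quad(k<l). \tag{15}$$

The second bound exceeds the mass of an atom, so $t_1<\dots<t_p$.

Fix $i$, and write $s=t_i$ and $\phi=\phi_s$. Delete points of $\Theta$ as in Lemma 3(ii). Let $\tilde\mu$ give each remaining point the same mass $(2\lambda_1/s)^{1/H}/(32TH)$. Then

$$\int\phi\,d\tilde\mu\ge-\tfrac1{16}. \tag{16}$$

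The $\tilde\mu$-mass of a remaining point $\theta$ is $(2\theta/s)^{1/H}$ times its $\mu$-mass. This factor is at most one where $\phi>0$ and at least one where $\phi<0$. Where $\phi<-1$, we have $2\theta/s>2/(1+e^{-1})>e^{1/3}$, so the factor is at least $1+1/(3H)$. We compare $\sum_{k\ne i}\phi(t_k)$ with (16) through level sets.

*Positive part.* For $\omega>0$, the set $I=\{t\ge\lambda_1:\phi(t)>\omega\}$ is an initial interval that does not contain $s$. It is empty for $\omega\ge H$. If it contains $a$ nodes, then (15) gives $a\ge\mu(I)-\xi\ge\tilde\mu(I)-\xi$. Integrating over $0<\omega<H$ yields

$$\sum_{k\ne i}\phi^+(t_k)\ge\int\phi^+d\tilde\mu-\tfrac18. \tag{17}$$

*Negative part.* For $\omega>0$, the set $I=\{t:\phi(t)<-\omega\}$ is an interval containing $s$. Suppose that it contains $a\ge1$ nodes other than $s$. By (15), $\mu(I)\ge a-\xi$, so the remaining points in $I$ have $\mu$-mass at least $a-2\xi$. Thus $\tilde\mu(I)\ge a-2\xi$. For $\omega\ge1$, this improves to

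$$\tilde\mu(I)\ge\Big(1+\frac1{3H}\Big)\Big(1-\frac1{4H}\Big)a\ge a .$$

Both inequalities are trivial if $a=0$. Integrating over $\omega>0$ yields

$$\sum_{k\ne i}\phi^-(t_k)\le\int\phi^-d\tilde\mu+\tfrac14. \tag{18}$$

Combining (16)–(18), we obtain $\sum_{k\ne i}\phi(t_k)\ge-7/16>-\log2$. Hence $|\ell_i|\le2$. ∎

*Lemma 5:* Every spread set $X$ satisfies $\nu(X)\ge c|X|$.

*Proof:* Let $X=\{t_1<\dots<t_p\}$. We may assume that $p\ge3$. Deleting nodes larger than $t_i$ decreases $|\ell_i|$, so every initial segment of $X$ is spread.

Fix $i\ge3$, and put $u_1=t_i/t_1-1$ and $u_2=t_i/t_2-1$. Let $P$ be the polynomial in (4) of degree $i-2$ for $[t_2,t_i]$. Applying (5) to $(1-t/t_1)P(t)$ on the nodes $t_1,\dots,t_i$ gives $1\le4iu_1\rho^{i-2}$. Here $\rho\le u_2/4$ and $\rho\le e^{-2/\sqrt{1+u_2}}$, so

$$u_1u_2\ge i^{-1}\exp\big(2(i-3)/\sqrt{1+u_2}\big).$$

If $1+u_2\le i^{3/2}$, the right-hand side is at least $ci^3$. Otherwise, $u_1u_2\ge u_2^2\ge i^3/4$. In both cases,

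$$u_1u_2\ge ci^3. \tag{19}$$

Let $X'$ consist of $t_2$ and the nodes with odd index, and denote its weights by $\ell_k'$. Fix an odd $i\ge3$ and write $\phi=\phi_{t_i}$. Pair each odd $k\ge3$, $k\ne i$, with the adjacent even index on the side of $i$. In each pair, $\phi$ is larger at the odd index. The only possible unpaired index in $\{3,\dots,p\}\setminus\{i\}$ is $p$, and then $\phi(t_p)<0$. Therefore,

$$2\sum_{t\in X'\setminus\{t_i\}}\phi(t)\ \ge\ \sum_{k\ne i}\phi(t_k)+\phi(t_1)+\phi(t_2)\ \ge\ \log(u_1u_2/2).$$

By (19), $|\ell_i'|\le Ci^{-3/2}$. Also $|\ell_1'|\le2$, and $\ell_2'$ is determined by $\sum_k\ell_k'=1$. Hence $\sum_k|\ell_k'|<2^a$ for an absolute integer $a$.

If $P$ attains $\nu(X)$, then $P^a$ violates (5) on $X'$. Thus $a\,\nu(X)\ge|X'|\ge p/2$. ∎

*Proof of Theorem 1:* Accuracy and the gradient count were shown in Section IV-B. Lemmas 4 and 5 give $|\Theta|\le CTH(1+\nu(\Lambda_j))$ for every $j$. Averaging over $j$ and using $T\le202N$ yields

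$$|\Theta|\le CH\big(N+D_N(E)\big).$$

By (7) and Lemma 3(i), the number of products is at most $T+2(2T+4|\Theta|)$. ∎

### E. Tightness: proof of Theorem 2

We use Nesterov's quadratic chain [15] and delay the passage from each link to the next, as in [5]. Here each delay is built from one group of singular values.

*The instance.* Let $M=E_0^TE_0$, and let $(\sigma_i,u_i,v_i)$ be the singular triples of $E_0$, so that $E_0v_i=\sigma_iu_i$. Relabel the groups so that $\nu_j:=\nu(\Lambda_j)$ is nonincreasing, and let $I_j$ be the index set of group $j$. Since $r\ge N$, every $\nu_j$ is at least one. Set $k=\lceil N/10\rceil$. Then $k\le N/5$ and

$$\nu_1+\dots+\nu_k\ge D_N(E_0)/10. \tag{20}$$

Every polynomial $P$ with $\deg P<\nu_j$ satisfies $|P(0)|\le2\max_{\Lambda_j}|P|$. By the Hahn–Banach theorem, there are numbers $\gamma_i$, $i\in I_j$, with

$$\sum_{i\in I_j}|\gamma_i|\le2,\qquad P(0)=\sum_{i\in I_j}\gamma_iP(\lambda_i)\quad\text{whenever }\deg P<\nu_j .$$

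Choose orthonormal null vectors $\psi_1,\dots,\psi_{2k}$ of $E_0$. For $j\le k$, define

$$g_j=\psi_j+\sum_{i\in I_j}\sqrt{|\gamma_i|}\,v_i,\qquad h_j=\psi_j-\sum_{i\in I_j}\operatorname{sign}(\gamma_i)\sqrt{|\gamma_i|}\,v_i .$$

These vectors lie in the $M$-invariant space $\mathcal B_j=\operatorname{span}(\psi_j,\ v_i:i\in I_j)$. They have squared norm at most $3$, and

$$h_j^TM^lg_j=0\qquad\text{for }0\le l<\nu_j. \tag{21}$$

For $k<j\le2k$, set $g_j=h_j=\psi_j$. Let $\varrho\in(0,1)$ solve $(1-\varrho)^2=6\varrho/(\kappa-1)$, and define

$$f_0(x)=\frac m2\|x\|^2+\frac{L-m}{12}\Big[(1-g_1^Tx)^2+\sum_{j=1}^{2k-1}(h_j^Tx-g_{j+1}^Tx)^2+(1-\varrho)(h_{2k}^Tx)^2\Big].$$

Since $g_j\perp h_j$ for $j\le k$, the quadratic part of the bracket is at most $2\sum_j[(g_j^Tx)^2+(h_j^Tx)^2]\le6\|x\|^2$. Hence $mI\preceq\nabla^2f_0\preceq LI$.

On the null space of $E_0$, we have $g_j^Tx=h_j^Tx=\psi_j^Tx$. The optimality conditions then show that the minimizer of $f_0$ subject to $E_0x=0$ is

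$$x^*=\sum_{j=1}^{2k}\varrho^j\psi_j .$$

Since $\kappa\ge2$, we have $\varrho\ge1/8$ and $\log(1/\varrho)\le\varrho^{-1/2}-\varrho^{1/2}\le3.5/\sqrt\kappa$. Moreover,

$$R\le2\|x^*\|+\|\nabla f_0(0)\|/L\le2\|x^*\|+\sqrt3/6\le4.4\|x^*\| .$$

Using $k\le\sqrt\kappa\log(1/\epsilon)/10+1$ and $\epsilon\le10^{-3}$, we conclude that every $x$ orthogonal to $\psi_{k+1},\dots,\psi_{2k}$ satisfies

$$\|x-x^*\|\ge\varrho^k\|x^*\|/\sqrt2\ge\epsilon^{0.35}R/86>\epsilon R. \tag{22}$$

*The adversary.* We choose $U$ and $V$ while the method runs, following the resisting oracle technique [10]. Complete $\psi_1,\dots,\psi_{2k}$ to an orthonormal basis of the null space of $E_0$. The added null vectors, and the singular triples with indices outside $I_1\cup\dots\cup I_k$, are called *spare*.

Each $I_j$ has at most $2r/N$ elements, and $2k\le2(n-r)/5$. Hence there are at least $3r/5$ spare triples and at least $3n/5$ spare elements in all. Reserve $\lfloor r/10\rfloor$ triples for the products. This suffices because $D_N(E_0)\le r$. At least $n/2\ge n/3+1$ spare elements remain for the gradient evaluations and the output.

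Maintain isometries $V:\mathcal X\to\mathbb R^n$ and $U:\mathcal Y\to\mathbb R^d$, defined on subspaces that are initially $\{0\}$. A query $x\in\mathbb R^n$ is handled in two steps.

1. If $x\notin V\mathcal X$, take an unused spare element and add its null vector or right singular vector to $\mathcal X$. Let $V$ map this vector to the normalized component of $x$ orthogonal to the previous $V\mathcal X$. Now $x=V\tilde x$ for some $\tilde x\in\mathcal X$.
2. Add $\nabla f_0(\tilde x)$ to $\mathcal X$ or $E_0\tilde x$ to $\mathcal Y$, according to the call. Extend the corresponding isometry arbitrarily and return the image of this vector. For a gradient evaluation, also return $f_0(\tilde x)$.

A query to $E^T$ is handled in the same way, using the left singular vector of an unused spare triple. Step 1 is always possible, because $\nabla f_0$, $E_0$, and $E_0^T$ never create a component along an unused spare element.

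Apply step 1 to the output as well, and then extend $U$ and $V$ to orthogonal matrices. All answers agree with the problem

$$f(x)=f_0(V^Tx),\qquad E=UE_0V^T,\qquad q=0 .$$

Its solution is $Vx^*$, and it has the same value of $R$.

*Progress of the method.* For $t=\nu_1+\dots+\nu_{j-1}+l$, with $j\le k$ and $0\le l<\nu_j$, let $\mathcal F_t$ be the span of

- all spare null vectors and spare right singular vectors,
- the spaces $\mathcal B_1,\dots,\mathcal B_{j-1}$, and
- the vectors $g_j,Mg_j,\dots,M^lg_j$.

These spaces increase with $t$, and $M\mathcal F_t\subset\mathcal F_{t+1}$ whenever the latter is defined. By (21), $h_j\perp\mathcal F_t$. The formula for $f_0$ therefore gives $\nabla f_0(\mathcal F_t)\subset\mathcal F_t$.

Induction over the calls shows that $\mathcal X\subset\mathcal F_t$ and $\mathcal Y\subset E_0\mathcal F_t$ when $t$ products with $E^T$ have been made. By (20), the method stops with $t<\nu_1+\dots+\nu_k$. Thus $V^T\hat x\in\mathcal F_t$ is orthogonal to $\psi_{k+1},\dots,\psi_{2k}$, and (22) shows that $\hat x$ is not $\epsilon$-accurate. ∎

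## V. EXAMPLES

We evaluate $D_N(E)$ analytically for three types of spectra. Throughout, $r\ge N$.

### A. Outlying singular values

Let $0\le k\le r-N$. For group $j$, apply (4) on $[\lambda_j,\lambda_{r-k}]$. Multiply the polynomial by $1-t/\lambda_i$ for each index $i>r-k$ in the group, as in the analysis of conjugate gradients [18]. These factors lie in $[0,1]$ on the interval, so

$$D_N(E)\le k+\sum_{j=1}^N\Big\lceil\frac{\sigma_{r-k}}{\sigma_j}\Big\rceil. \tag{23}$$

The smallest singular value enters only one term of this sum, whereas the bound $N\kappa_E$ charges for it $N$ times.

If $k<r-N$, we may instead use the interval $[\lambda_{N+1},\lambda_{r-k}]$ and the additional factor $1-t/\lambda_j$, whose modulus there is at most $\kappa_E^2$. This gives

$$D_N(E)\le k+CN\,\frac{\sigma_{r-k}}{\sigma_{N+1}}\log(2\kappa_E).$$

Suppose that the spectrum has bounded condition number after the $N$ smallest and $O(N)$ largest singular values are removed. Then the cost in Theorem 1, with $\bar\kappa=\kappa_E$, depends on $\kappa_E$ only through logarithms. For these matrices, the insensitivity to $\kappa_E$ found in [3] nearly carries over to discrete time.

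### B. Repeated singular values

The product formula for the sine gives $\prod_{k\ge1,\,k\ne i}|1-i^2/k^2|=1/2$. Hence $\{1^2,\dots,p^2\}$ is spread for every $p$.

Let the distinct singular values be $1,2,\dots,p$, each with multiplicity at least $N$. Then $\kappa_E=p$ and every $\Lambda_j$ equals this spread set. Lemma 5 gives $cN\kappa_E\le D_N(E)\le N\kappa_E$. Theorem 2 thus recovers the order of the lower bound in [4], without a linear span restriction on the method.

### C. Power laws

Let $\sigma_i=i^{1/s}$ with $s>1$, so that $\kappa_E=r^{1/s}$. This is the growth predicted by Weyl's law for a divergence constraint in $s$ spatial dimensions. We claim that

$$c_s\,N^{1-1/s}\kappa_E\le D_N(E)\le C_s\,N^{1-1/s}\kappa_E \tag{24}$$

with constants that depend only on $s$.

The upper bound follows from (23) with $k=0$. For the lower bound, fix $j$ and set $i_1=j$. Let $i_{k+1}$ be the least integer congruent to $j$ modulo $N$ that is at least $i_k(1+1/k)^s$. Then

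$$\frac{i_{k+1}}{(k+1)^s}\le\frac{i_k}{k^s}+\frac N{(k+1)^s},$$

so $i_k\le Nk^s\sum_{l\ge1}l^{-s}$. At least $c_s(r/N)^{1/s}$ of these indices are therefore at most $r$.

Consecutive ratios of the nodes $\lambda_{i_k}$ are at least those of the squares $k^2$. Increasing these ratios does not increase any $|\ell_i|$ in (5), so the nodes form a spread set. Applying Lemma 5 and summing over $j$ proves (24).

For instance, if $s=2$ and $r=N^2$, then both $r$ and $N\kappa_E$ equal $N^2$, whereas $D_N(E)$ has order $N^{3/2}$.

## VI. CONCLUSION

Under Assumption 1, we determined the deterministic oracle complexity of (1), up to a factor $O(\log(N\kappa_E))$, for every prescribed list of singular values with rank and nullity at least $N$. The answer is a sum of polynomial degrees over $N$ interleaved parts of the spectrum. One primal-dual method attains it to within this factor, using only an upper bound on $\kappa_E$.

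Three questions remain open. We do not know whether the logarithmic factor is necessary, or whether the lower bound extends to randomized methods. It is also unclear how much of the gain over Chebyshev acceleration survives with limited memory or in finite precision.
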